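# Quadratic Projection for Classification: Learning the Bayes Classifier at its Regression Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary classification is studied when the Bayes classifier is close to a linear space and the label noise has no regularity. Hinge loss minimization pays for approximation with an $L_2$ distance, whereas least squares regression pays with its square. We give a polynomial-time classifier that pays with the square. Its oracle inequality holds for every distribution, has no logarithmic factor, adapts to the noise margin, and allows the model to depend on the training inputs.

We deduce the minimax risk, up to universal constants, when the coefficients $\theta$ of the Bayes classifier in an arbitrary orthonormal system range over an ellipsoid or a hyperrectangle. With noise margin $h_0\ge0$ it is $\sup_\theta\sum_j\min\{\theta_j^2,|\theta_j|/\sqrt n,1/(nh_0)\}$. For coefficients of order $j^{-\alpha}$ and a fixed positive margin, this gives the rate $n^{-(2\alpha-1)/(2\alpha)}$, which is attained adaptively with kernel PCA. In the worst case, the kernel projection machine and the support vector machine miss this rate by a power of $n$, however they are tuned.

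## 1 Introduction.

### 1.1 The classification framework.

Let $(X_i,Y_i)_{i\le n}$, $n\ge3$, be independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,+1\}$ with law $P$. We write $Q$ for the law of $X$, $\|\cdot\|$ for the norm of $L_2(Q)$, and $|\cdot|$ for Euclidean norms. Put
$$\eta(x)=\mathbb P[Y=1|X=x],\qquad h=|2\eta-1|,\qquad f^*=\operatorname{sign}(2\eta-1),$$
with $\operatorname{sign}(0)=1$. A classifier $g$ is compared with the *Bayes classifier* $f^*$ through its excess error
$$\mathcal E(g)=\mathbb P[g(X)\ne Y]-\mathbb P[f^*(X)\neq Y]=\mathbb E\big[h(X)\mathbf 1_{\{g(X)\ne f^*(X)\}}\big].$$
The *noise margin* is at least $h_0$ if $h\ge h_0$ everywhere. For $h_0=0$ this is no restriction.

Minimizing the number of training errors is intractable in general. The usual substitute is a convex loss, such as the *hinge loss* $(1-yf(x))_+$ of the support vector machine (SVM). We denote its excess risk by $L_h(f)$. If $|f|\le1$, then $L_h(f)=\mathbb E[h|f-f^*|]$.

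### 1.2 Approximation error in regression and in classification.

In regression, projection on a space $S_D$ of dimension $D$ has risk of order
$$\inf_{f\in S_D}\|f-\text{target}\|^2+D/n .\tag{1}$$
Spectral regularization rests on this formula and its weighted versions. They give the minimax risk over ellipsoids and hyperrectangles [2], and they show that one projection estimator is near-optimal on all ellipsoids with given ordered axes.

Zwald and Blanchard [1] asked for such a theory in classification. They minimized the hinge loss over $S_D$ and obtained a bound of order
$$\inf_{f\in S_D}L_h(f)+\frac{D\log n}{nh_0}\ \le\ \inf_{f\in S_D}\|f-f^*\|+\frac{D\log n}{nh_0}.\tag{2}$$
When $S_D$ is spanned by eigenfunctions of a kernel, their method is the *kernel projection machine* (KPM). They pointed out that the minimax rate was unknown, and that lower bounds for the SVM were missing. Their penalty also requires $h_0$, and their theorem does not cover eigenfunctions estimated on the training set.

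The main difference between (1) and (2) is the square. It cannot be recovered by regressing $Y$ on $X$, because the target would then be $2\eta-1$, about which nothing is assumed. We show that the loss of the square is real for the KPM, whichever non-increasing convex loss it uses. We also show that a different polynomial-time method recovers the square, and that this settles the four points above.

Section 2 defines the method and states its oracle inequality. Section 3 determines the minimax risk and gives lower bounds for convex surrogates. Section 4 treats kernel PCA, and Section 5 discusses related work. The longer proofs are in the appendix. Unless stated otherwise, $C$ denotes a universal constant.

## 2 Quadratic projection for classification.

### 2.1 The quadratic projection estimator.

Suppose that we hold a classifier $g$. The set on which it should be changed has indicator $(g-f^*)^2/4$. Replace $f^*$ by an approximation $f\in S_D$. Wherever $g$ is already correct, the resulting function equals $(f-f^*)^2/4$, which is of second order. This suggests fitting the mistakes of $g$ by the square of a function in $\operatorname{span}(g,S_D)$. We allow sums of squares, which makes the fit a convex problem, and we iterate.

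A *model* is a measurable rule that assigns a positive semidefinite $N\times N$ matrix $K$ to any $N$ input points. For example, a linear space $S$ of functions defines the model $K=N\Pi$, where $\Pi$ is the orthogonal projector of $\mathbb R^N$ onto $\{(f(x_i))_{i\le N}:f\in S\}$.

To classify a point $x$, put $N=n+1$ and insert $x$ among the training inputs at a uniformly random position $U$. Compute $K$ from these $N$ points, and let $K^{1/2}_i$ be the $i$-th column of $K^{1/2}$. Start with $I_0=\{1,\dots,N\}$ and with the guesses $g_i=1$. For $r=1,\dots,T=\lceil7\log N\rceil$:

1. Form a batch $B$ by including each $i\in I_{r-1}\setminus\{U\}$ independently with probability $p_r=\frac1{20}(\frac9{10})^{T-r}$.

2. Put $z_i=(g_i,K_i^{1/2})\in\mathbb R^{N+1}$ and $F_i(M)=z_i^\top Mz_i$. Find a positive semidefinite matrix $\widehat M$ that minimizes, to within an additive error of 1,
$$\frac1{p_r}\sum_{i\in B}\big|\mathbf 1_{\{Y_i\ne g_i\}}-F_i(M)\big|+\sum_{i\in I_{r-1}}(F_i(M)-1)_++\operatorname{tr}M.\tag{3}$$

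3. For each $i\in I_{r-1}$, change the sign of $g_i$ with probability $\min\{F_i(\widehat M),1\}$. Put $I_r=I_{r-1}\setminus B$.

The prediction is $\widehat f(x)=g_U$. All random numbers are drawn in advance, so that $\widehat f$ is a function of $x$, and expectations below include them. Problem (3) is a semidefinite program. Given $K$, a prediction therefore takes time polynomial in $n$.

### 2.2 Main result.

Write $h_i=h(X_i)$ and $f_i^*=f^*(X_i)$. The bias and the effective dimension of a model are
$$b(K)=\min_{w\in\mathbb R^N,\ v=K^{1/2}w}\Big\{\sum_{i=1}^N\big[h_i(v_i-f_i^*)^2+(|v_i|-1)_+^2\big]+|w|^2\Big\},\qquad d_t(K)=\operatorname{tr}\big[K(I+tK)^{-1}\big].$$

**Theorem 1.** *For every distribution $P$ and every model,*
$$\mathbb E\,\mathcal E(\widehat f)\le C\inf_{0<t\le1}\Big\{\frac{\mathbb E\,b(K)+\mathbb E\,d_t(K)}n+\frac1{nt}+t\,Q(h<t)\Big\},\tag{4}$$
*where $K$ is computed from $N=n+1$ independent points with law $Q$.*

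To specialize this to subspaces, put
$$\mathcal A(f)=\mathbb E\big[h(f-f^*)^2+(|f|-1)_+^2\big],\qquad\omega(u)=\inf_{0<t\le1}\{u/t+tQ(h<t)\}.$$
Note that $\mathcal A(f)\le2\|f-f^*\|^2$.

The dimension is selected by *hold-out*. We build the estimators for the powers of two $D\le n$ on one half of the sample, and keep the one with fewest errors on the other half.

**Corollary 2.** *Let $S_1\subset S_2\subset\cdots$ be any linear spaces of measurable functions with $\dim S_D\le D$. The estimator $\widehat f_D$ built on $S_D$ and the hold-out estimator $\widehat f_{\widehat D}$ satisfy*
$$\mathbb E\,\mathcal E(\widehat f_D)\le C\Big\{\inf_{f\in S_D}\mathcal A(f)+\omega\Big(\frac Dn\Big)\Big\},\tag{5}$$
$$\mathbb E\,\mathcal E(\widehat f_{\widehat D})\le C\inf_{D\ge1}\Big\{\inf_{f\in S_D}\mathcal A(f)+\omega\Big(\frac{D+\log\log n}n\Big)\Big\}.\tag{6}$$

Other spectral filters are covered as well.

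**Corollary 3.** *Let $(\Psi_j)_{j\ge0}$ be orthonormal in $L_2(Q)$, let $f^*=\sum_j\theta_j\Psi_j$, and let $\kappa_j\ge0$ be summable. For the model $K_{ii'}=\frac1N\sum_j\kappa_j\Psi_j(x_i)\Psi_j(x_{i'})$ and every $t\in(0,1]$,*
$$\mathbb E\,\mathcal E(\widehat f)\le C\Big\{\sum_j\frac{\theta_j^2}{1+\kappa_j}+\frac1n\sum_j\frac{\kappa_j}{1+t\kappa_j}+\frac1{nt}+tQ(h<t)\Big\}.\tag{7}$$

The proofs are in Appendix A. We make four comments.

- With noise margin $h_0$, the right-hand side of (5) is at most a constant times $\inf_{S_D}\|f-f^*\|^2+D/(nh_0)$. This is the regression formula (1) with target $f^*$. The functions in $S_D$ need no boundedness or moment equivalence.

- The method uses no information about the noise. We always have $\omega(u)\le2\sqrt u$ for $u\le1$. Under Tsybakov's condition $Q(h<t)=O(t^q)$ [3], we have $\omega(u)=O(u^{(q+1)/(q+2)})$.

- Sums of squares have about $D^2$ parameters, yet (5) involves only $D$. The reason is Lemma 7: after clipping, they are no more complex than the underlying linear class.

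- If $|f|\le1$, then $\mathcal A(f)\le2L_h(f)$, so (5) improves on the left-hand side of (2) for such $f$. For functions that are large on noiseless regions, $L_h(f)$ can be the smaller quantity.

## 3 Comparison with the minimax risk and with convex surrogates.

### 3.1 The minimax risk.

Call a set $\Theta$ of sequences $(\theta_j)_{j\ge1}$ *admissible* if:

- it lies in the unit ball of $\ell_2$ and contains a vector of norm one;
- it is stable under sign changes and under shrinking of coordinates;
- the set $\{(\theta_j^2)_j:\theta\in\Theta\}$ is convex.

Ellipsoids and hyperrectangles that reach the unit sphere are admissible once intersected with the unit ball. The intersection loses nothing, since $\|f^*\|=1$.

Fix $Q$ and an orthonormal system $(\Psi_j)_{j\geq0}$. Let $\mathcal P$ be the set of distributions with marginal $Q$ and noise margin at least $h_0$ such that $f^*=\sum_{j\ge0}\theta_j\Psi_j$ with $(\theta_j)_{j\ge1}\in\Theta$. The coefficient $\theta_0$ is left free so that the norm can equal one. Define
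$$\mathcal R_n(\Theta,h_0)=\sup_{\mathcal X,Q,\Psi}\ \inf_{\widehat g}\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat g).$$

**Theorem 4.** *For every admissible $\Theta$, every $h_0\in[0,1]$ and every $n$,*
$$\frac{r_n}{32}\le\mathcal R_n(\Theta,h_0)\le C\,r_n,\qquad\text{where}\quad r_n=\sup_{\theta\in\Theta}\sum_{j\ge1}\min\Big\{\theta_j^2,\ \frac{|\theta_j|}{\sqrt n},\ \frac1{nh_0}\Big\}.\tag{8}$$
*The upper bound is attained by quadratic projection with at most $2n+1$ nonzero weights $\kappa_j$, which depend only on $\Theta$, $h_0$ and $n$.*

*If $h_0>0$, the hold-out estimator with $S_D=\operatorname{span}(\Psi_0,\dots,\Psi_{D-1})$ has risk at most $Ch_0^{-1}(r_n+n^{-1}\log\log n)$, simultaneously over all ellipsoids with half-axes $c_1\ge c_2\ge\cdots$ and $c_1\geq 1$.*

The proof is in Appendix B. For $h_0=1$, (8) reduces to the formula $\sup_\theta\sum_j\min\{\theta_j^2,1/n\}$ of the Gaussian sequence model [2].

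For the hyperrectangle $|\theta_j|\le j^{-\alpha}$, put $t=\max\{h_0,n^{-1/2}\}$. Summing (8) gives
$$r_n\asymp n^{-\frac{2\alpha-1}{2\alpha}}\times\begin{cases}1&\text{if }\frac12<\alpha<1,\\ \log(e/t)&\text{if }\alpha=1,\\ t^{-(\alpha-1)/\alpha}&\text{if }\alpha>1.\end{cases}\tag{9}$$
Thus for $\alpha<1$ the minimax rate with arbitrary noise equals the noiseless one, and it is reached in polynomial time.

### 3.2 Background material on spectral penalties.

Let $k$ be a continuous positive definite kernel on a compact metric space, with reproducing kernel Hilbert space $\mathcal H$. Let $k=\sum_{j\ge0}\lambda_j\Psi_j\otimes\Psi_j$ be its Mercer expansion with respect to $Q$, with $\lambda_j$ non-increasing. The comparison in [1] is made in the following setting:

(a) $\lambda_j\asymp(1+j)^{-2\gamma}$, with $\gamma>\frac12$;

(b) $f^*=\sum_j\theta_j\Psi_j$ and $|\theta_j|=O((1+j)^{-\alpha})$, with $\frac12<\alpha<\gamma+\frac12$.

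In this range $f^*$ need not belong to $\mathcal H$.

Consider the minimizers $f=\sum_ja_j\Psi_j$, with or without an additional unpenalized constant, of
$$\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\frac12\sum_j\rho_ja_j^2.\tag{10}$$
Here $\ell:\mathbb R\to\mathbb R$ is convex, non-increasing, and differentiable at 0 with $\ell'(0)<0$. This covers the hinge, squared hinge, logistic and exponential losses. We distinguish three families of weights $\rho_j\in[0,\infty]$:

(i) *Cut-off.* For some $D$, $\rho_j=0$ if $j<D$ and $\rho_j=\infty$ otherwise. With the hinge loss this is the KPM with known eigenfunctions.

(ii) *Tikhonov.* For some $\Lambda\ge0$, $\rho_j=\Lambda/\lambda_j$. With the hinge loss this is the SVM.

(iii) *General.* The weight $\rho_j$ is any non-increasing function of $\lambda_j$.

### 3.3 Rate comparison.

**Theorem 5.** *Fix $\alpha$ and $\gamma$ as above, and one of the three families. In case (iii), assume $\alpha<1$. Put*
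$$\beta_{\rm(i)}=\frac{2\alpha-1}{2\alpha+1},\qquad\beta_{\rm(ii)}=\frac{2\alpha-1}{2\alpha+1-\frac{2\alpha-1}{2\gamma}},\qquad\beta_{\rm(iii)}=\frac{2\alpha-1}2 .$$
*For every large $n$ there are a kernel and a distribution with noise margin $1/3$ that satisfy (a) and (b), with constants depending only on $\alpha$ and $\gamma$, and have the following property. With probability tending to one, simultaneously for all losses $\ell$ and all weights in the family, every minimizer $f$ of (10) satisfies*
$$\mathcal E(\operatorname{sign}f)\ge10^{-3}\,n^{-\beta}.$$
*If $\alpha\le\gamma$, the kernels are bounded uniformly in $n$.*

The proof is in Appendix C. Each of the three denominators exceeds $2\alpha$, so each rate is polynomially slower than (9).

The bound concerns the classification error itself. Since it holds for all losses and weights at once, no data-driven choice among them can avoid it. The exponent $\beta_{\rm(i)}$ is the one in the upper bound of [1, Lemma 2], which is therefore sharp for the KPM up to its logarithm.

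## 4 Kernel PCA on the training sample.

When $Q$ is unknown, the eigenfunctions must be estimated. Theorem 1 allows this, because $K$ may be any function of the inputs. Let $\widehat\lambda_0\ge\widehat\lambda_1\ge\cdots$ be the eigenvalues of the matrix $(k(x_i,x_{i'})/N)_{i,i'\le N}$. Let $\widehat\Pi_D$ project on its first $D$ eigenvectors. We use the models $K=N\widehat\Pi_D$ and select $D$ by hold-out.

**Corollary 6.** *Assume (a), (b) and a noise margin $h_0>0$. Then*
$$\mathbb E\,\mathcal E(\widehat f_{\widehat D})\le C'n^{-\frac{2\alpha-1}{2\alpha}},$$
*where $C'$ depends only on $\alpha,\gamma,h_0$ and the constants in (a) and (b). The estimator uses only the kernel and the sample.*

*Proof.* Let $f=\sum_{j<D}\theta_j\Psi_j$. Let $\mathbf f$ and $\mathbf f^*$ be the vectors of values of $f$ and $f^*$ at the $N$ inputs. The vector $\mathbf f/\sqrt N$ is the image, under the square root of the above matrix, of a vector of norm at most $\|f\|_{\mathcal H}$. Hence
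$$|(I-\widehat\Pi_{2D})\mathbf f|^2\le N\widehat\lambda_{2D}\|f\|_{\mathcal H}^2 .$$
The first $D$ terms of the Mercer expansion contribute a matrix of rank at most $D$. Weyl's inequality then gives the standard bound
$$D\,\mathbb E\widehat\lambda_{2D}\le\mathbb E\sum_{j\ge D}\widehat\lambda_j\le\sum_{j\ge D}\lambda_j .$$
In the definition of $b(N\widehat\Pi_{2D})$ take $v=\widehat\Pi_{2D}\mathbf f^*$ and $w=v/\sqrt N$, so that $|w|\le1$. We obtain
$$\frac{\mathbb E\,b(N\widehat\Pi_{2D})}N\le4\sum_{j\ge D}\theta_j^2+\frac4D\Big(\sum_{j\ge D}\lambda_j\Big)\sum_{j<D}\frac{\theta_j^2}{\lambda_j}+\frac1N=O\Big(D^{1-2\alpha}+\frac1N\Big).$$
Also $d_t(N\widehat\Pi_{2D})\le2D/t$. Apply Theorem 1 with $t=h_0$ and a power of two $D\asymp n^{1/(2\alpha)}$, and then the hold-out bound (14). □

No eigenvalue gap and no bound on the eigenfunctions is needed. In particular, the corollary applies to the distributions of Theorem 5.

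## 5 Conclusion and discussion.

### 5.1 Highlight of the present work.

The Bayes classifier can be learned in polynomial time with the bias and variance terms of a regression problem whose target is $f^*$. The resulting bounds are minimax for every ellipsoid or hyperrectangle and every noise margin. Finite dimensional projection therefore has the adaptivity that motivated [1], provided that the hinge fit is replaced by the quadratic one.

### 5.2 Comparison with other work.

Oracle inequalities for hinge-type methods [4, 5, 6, 7] measure approximation by the excess surrogate risk. Adaptivity to the noise was obtained in [5] under conditions on the function system. Plug-in results [8, 9] assume regularity of $\eta$ instead. Lecué [10] obtained near-minimax rates from assumptions on the coefficients of $f^*$, for a particular dyadic system.

Minimizing the training error over $\operatorname{sign}(S_D)$ gives a bound like (5), with an extra logarithm [11], but it is intractable in general. Among efficient methods, least squares achieves the squared distance without noise [12], and $L_1$ regression achieves the distance with arbitrary noise [13]. To our knowledge, neither (5) for an efficient method nor the formula (8) has appeared before.

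Several ingredients have precedents.

- Diakonikolas, Kontonis, Tzamos and Zarifis [14] use squared polynomials, found by semidefinite programming, to certify that a halfspace is not optimal under structured marginals.
- Chen, Koehler, Moitra and Yau [15] use spectral reweighting for regression with randomly located corruptions, and show that convex M-estimators fail there. This is the closest precedent for our separation. Their guarantees require bounded features and a corruption rate bounded away from $1/2$, and they contain terms that decay more slowly than $D/n$.
- Kernel sums of squares were developed in [16].
- The Gaussian averaging in Lemma 7 is familiar from Grothendieck-type inequalities [17].
- The reduction to a least favorable hyperrectangle follows [2], and the hold-out argument follows [18].

### 5.3 Discussion: why convex surrogates lose the square.

Suppose that fitting a small region correctly forces an error $\delta$ in the values of $f$ on the bulk of the data. Under label noise, a convex surrogate can charge order $\delta$ for this error, although no sign changes on the bulk. It then gives up any such region of mass much smaller than $\delta$. Criterion (3) charges only order $\delta^2$ wherever the current classifier is right. Appendix C turns this observation into a proof.

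### 5.4 Ending remarks and future work.

The lower bounds are worst cases over the marginal and the basis, and the hard distributions depend on $n$. Particular bases may allow faster rates, for the hinge loss as well. For $\alpha>\gamma$ we have not determined the rates under a uniform bound on the kernel.

Our constants are large, each prediction solves $O(\log n)$ semidefinite programs, and we report no experiments. A practical version of the method remains to be developed.

# Appendix

## A Risk bounds for quadratic projection.

### A.1 The complexity of clipped sums of squares.

We use the contraction principle in the following form [19]. Let $\varepsilon_i$ be independent uniform signs, and suppose that $|u_i(a)-u_i(a')|\le|v_i(a)-v_i(a')|$ for all $i,a,a'$. Then, for every function $c$,
$$\mathbb E\sup_a\Big\{\sum_i\varepsilon_iu_i(a)-c(a)\Big\}\le\mathbb E\sup_a\Big\{\sum_i\varepsilon_iv_i(a)-c(a)\Big\}.$$

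**Lemma 7.** *Let $(z_i)$ be finitely many vectors with Gram matrix $G$. Let $(\xi_i)$ be independent random variables with variances at most $\sigma^2$. Put $F_i=z_i^\top Mz_i$ and $\bar F_i=\min\{F_i,1\}$. For every $\tau>0$,*
$$\mathbb E\sup_{M\succeq0}\Big\{\sum_i(\xi_i-\mathbb E\xi_i)\bar F_i-\tau\sum_iF_i-\operatorname{tr}M\Big\}\le\pi\sigma^2d_\tau(G).$$

*Proof.* Put $\Sigma=\sum_iz_iz_i^\top$ and $R=I+\tau\Sigma$. The subtracted terms add up to $\operatorname{tr}(RM)$. Let $\zeta_i=\xi_i-\xi_i'$, where $\xi'$ is an independent copy of $\xi$.

By Jensen's inequality and symmetry, we may replace $\xi_i-\mathbb E\xi_i$ by $\varepsilon_i\zeta_i$. Since $\bar F_i$ is a 2-Lipschitz function of $\sqrt{F_i}$, contraction bounds the result by
$$\mathbb E\sup_{M\succeq0}\Big\{2\sum_i\varepsilon_i\zeta_i\sqrt{F_i}-\operatorname{tr}(RM)\Big\}.$$

Let $a$ be a centered Gaussian vector with covariance $M$. Then
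$$2\sqrt{F_i}=\sqrt{2\pi}\,\mathbb E_a|\langle a,z_i\rangle|,\qquad\operatorname{tr}(RM)=\mathbb E_a[a^\top Ra].$$
An average is at most a supremum. The supremum over $M$ is therefore at most
$$\sup_a\Big\{\sqrt{2\pi}\sum_i\varepsilon_i\zeta_i|\langle a,z_i\rangle|-a^\top Ra\Big\}.$$

A second contraction removes the absolute values. The supremum then equals $\frac\pi2|R^{-1/2}\sum_i\varepsilon_i\zeta_iz_i|^2$. Its expectation is at most $\pi\sigma^2\operatorname{tr}(R^{-1}\Sigma)$. Finally, $\Sigma$ and $G$ have the same nonzero eigenvalues, so $\operatorname{tr}(R^{-1}\Sigma)=d_\tau(G)$. □

### A.2 One round of the algorithm.

Consider the *symmetric experiment*, in which all $N$ points are independent labeled draws from $P$ and no index is excluded from the batches. In this subsection expectations are conditional on the inputs.

Let $\mathcal L_r=\sum_{i\in I_r}h_i\mathbf 1_{\{g_i\ne f_i^*\}}$, evaluated after round $r$. Fix $t\in(0,1]$ and let $N_t=\#\{i:h_i<t\}$.

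**Lemma 8.** *For $1\le r\le T$,*
$$\mathbb E\mathcal L_r\le\frac{13}{15}\mathbb E\mathcal L_{r-1}+b(K)+2+tN_t+\frac{60}{p_r}\Big(d_t(K)+\frac1t\Big).$$

*Proof.* Condition also on the earlier rounds. Write $\mathcal L=\mathcal L_{r-1}$ and $p=p_r$. Sums run over $I_{r-1}$ unless indicated otherwise.

The labels in $I_{r-1}$ have not been used. Hence the variables $\xi_i=-Y_ig_i\mathbf 1_{\{i\in B\}}/p$ are independent, with variances at most $1/p$. Their means are $m_i=h_i$ if $g_i\ne f_i^*$, and $m_i=-h_i$ otherwise.

For $Z\in\{0,1\}$ and $F\ge0$ we have $|Z-F|=Z-(2Z-1)\bar F+(F-1)_+$. Put $\operatorname{pen}(M)=\sum(F_i-1)_++\operatorname{tr}M$. Up to a term that does not depend on $M$, criterion (3) equals
$$-\sum\xi_i\bar F_i+\operatorname{pen}(M)+\frac1p\sum_{i\in B}(F_i-1)_+.\tag{11}$$

*Comparison with a single square.* Let $(v,w)$ attain $b(K)$, and put $M_0=\frac18(1,-w)(1,-w)^\top$. Then
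$$F_i(M_0)=\frac{(g_i-v_i)^2}8,\qquad\operatorname{tr}M_0=\frac{1+|w|^2}8 .$$
If $g_i=f_i^*$, then $\bar F_i(M_0)\le(v_i-f_i^*)^2/8$. Otherwise $4\le2(g_i-v_i)^2+2(v_i-f_i^*)^2$, so that $\bar F_i(M_0)\ge\frac14-(v_i-f_i^*)^2/8$. Therefore
$$\sum m_i\bar F_i(M_0)\ge\frac{\mathcal L}4-\frac18\sum h_i(v_i-f_i^*)^2 .$$
Moreover $|g_i-v_i|\le2+(|v_i|-1)_+$, which gives $(F_i(M_0)-1)_+\le\frac14(|v_i|-1)_+^2$.

From now on $F_i$ and $\bar F_i$ refer to $\widehat M$. Compare (11) at $\widehat M$ and at $M_0$, drop the last term of (11) at $\widehat M$, and take expectations. Allowing for the optimization error, we get
$$\mathbb E\Big[\sum\xi_i\bar F_i-\operatorname{pen}(\widehat M)\Big]\ge\frac{\mathcal L}4-\frac{b(K)}2-\frac98.\tag{12}$$

*Effect of the sign changes.* Averaged over step 3, the loss on $I_{r-1}$ becomes
$$\mathcal L'=\mathcal L-\sum m_i\bar F_i=\sum_{g_i\ne f_i^*}h_i(1-\bar F_i)+\sum_{g_i=f_i^*}h_i\bar F_i .$$
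Since $I_r\subset I_{r-1}$, we have $\mathbb E\mathcal L_r\le\mathbb E\mathcal L'$. The second expression for $\mathcal L'$ shows that $\sum h_i\bar F_i\le\mathcal L+\mathcal L'$.

Let $\tau=t/16$, and let $W$ be the supremum in Lemma 7. Since $\tau F_i\le\tau\bar F_i+(F_i-1)_+$,
$$\sum(\xi_i-m_i)\bar F_i-\operatorname{pen}(\widehat M)\le W+\tau\sum\bar F_i\le W+\frac{\mathcal L+\mathcal L'+tN_t}{16}.\tag{13}$$
Combining (12) and (13) gives
$$\frac{15}{16}\mathbb E\mathcal L'\le\frac{13}{16}\mathcal L+\frac{b(K)}2+\frac98+\frac{tN_t}{16}+\mathbb EW .$$

The Gram matrix $G$ of the $z_i$ is a principal submatrix of $K$ plus a matrix of rank one. By eigenvalue interlacing,
$$d_\tau(G)\le d_\tau(K)+1/\tau\le16\,(d_t(K)+1/t).$$
Lemma 7 yields $\mathbb EW\le16\pi p^{-1}(d_t(K)+1/t)$, and the claim follows. □

### A.3 Proof of Theorem 1.

We have $\mathcal L_0\le N$ and $(13/15)^TN\le1$. Also
$$\sum_{r\le T}\frac{(13/15)^{T-r}}{p_r}\le20\sum_{j\ge0}\Big(\frac{26}{27}\Big)^j=540 .$$
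Iterating Lemma 8 and integrating over the inputs, we find
$$\mathbb E\mathcal L_T\le C\big(\mathbb E\,b(K)+\mathbb E\,d_t(K)+1/t+tNQ(h<t)\big).$$

Draw a uniform index $U$ independently of the symmetric experiment. The event $\{U\in I_T\}$ is independent of the data and of $U$. Its probability is $\prod_r(1-p_r)\ge1/2$. Conditionally on this event, the experiment is exactly the procedure of Section 2.1 applied to the fresh point $X_U$. Hence
$$\mathbb E\,\mathcal E(\widehat f)=\mathbb E\big[h_U\mathbf 1_{\{g_U\ne f_U^*\}}\,\big|\,U\in I_T\big]\le\frac2N\mathbb E\mathcal L_T.\qquad\square$$

### A.4 Proofs of Corollaries 2 and 3.

*One subspace.* For $K=N\Pi$ we have $d_t(K)\le D/t$. Given $f\in S_D$, take $v=(f(X_i))_i$ and $w=v/\sqrt N$. Then
$$\mathbb E\,b(K)\le N\mathcal A(f)+\|f\|^2\le(N+2)\mathcal A(f)+2 .$$
This proves (5).

*Hold-out.* Let $g^{(1)},\dots,g^{(J)}$ be fixed classifiers with excess errors $\mathcal E_j$. Let $\widehat\jmath$ minimize the number of errors on $n'$ fresh points.

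The variable $Z_j=\mathbf 1_{\{g^{(j)}(X)\ne Y\}}-\mathbf 1_{\{f^*(X)\neq Y\}}$ has mean $\mathcal E_j$ and second moment at most $\mathcal E_j/t+Q(h<t)$. Use $e^{-x}\le1-x+x^2$ for $|x|\le1$. With $u=t/2$, we get
$$\log\mathbb Ee^{-uZ_j}\le-u\mathcal E_j/2+u^2Q(h<t).$$
Let $\bar Z_j$ be the empirical mean of $Z_j$. Jensen's inequality then gives
$$\mathbb E\max_j(\mathcal E_j/2-\bar Z_j)\le\frac{\log J}{n'u}+uQ(h<t).$$
Since $\mathbb E\bar Z_{\widehat\jmath}\le\min_j\mathcal E_j$, we conclude that
$$\mathbb E\,\mathcal E_{\widehat\jmath}\le2\min_j\mathcal E_j+4\,\omega\big((\log J)/n'\big).\tag{14}$$

The function $\omega$ is concave and non-decreasing. For $D\le n/2$, round $D$ up to a power of two and combine (5) with (14) to obtain (6). For $D>n/2$ the bound is trivial, because $\omega(u)\ge u$.

*Spectral filters.* Write $K=\Phi\Phi^\top$, where the $j$-th column of $\Phi$ is $\sqrt{\kappa_j/N}\,(\Psi_j(X_i))_i$. Every vector $\Phi a$ equals $K^{1/2}w$ for some $w$ with $|w|\le|a|$.

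Take $a_j=\sqrt{N\kappa_j}\,\theta_j/(1+\kappa_j)$ for $j\le J$, and $a_j=0$ otherwise. Letting $J\to\infty$ gives
$$\mathbb E\,b(K)\le2N\sum_j\frac{\theta_j^2}{1+\kappa_j}.$$
The function $\chi(x)=x/(1+tx)$ is concave, so
$$d_t(K)=\operatorname{tr}\chi(\Phi^\top\Phi)\le\sum_j\chi\big((\Phi^\top\Phi)_{jj}\big).$$
The $j$-th diagonal entry has mean $\kappa_j$. Thus $\mathbb E\,d_t(K)\le\sum_j\chi(\kappa_j)$, which proves (7). □

## B Proof of Theorem 4.

Put $\varphi(u)=\min\{u,\sqrt{u/n},1/(nh_0)\}$ and $t=\max\{h_0,n^{-1/2}\}$. The function $\varphi$ is concave with $\varphi(0)=0$, and $\Theta$ contains a vector of norm one. Hence
$$r_n\ge\varphi(1)=\frac1{nt}\ge\frac1n .$$
We also have $tQ(h<t)\le1/(nt)$: either $t=h_0$ and the left-hand side vanishes, or $t=1/(nt)$.

*Upper bound.* The function
$$V(s)=\frac{1-s}{n(s+t(1-s))}$$
is convex and decreasing on $[0,1]$. Trying $s=1$, $s=0$ and $s=\min\{1,(nu)^{-1/2}\}$ shows that
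$$\min_s\{su+V(s)\}\le\min\{u,2\varphi(u)\}.\tag{15}$$

Let $\mathcal S=\{s\in[0,1]^{\mathbb N}:\sum_jV(s_j)\le1\}$. This set is convex, and compact for the product topology. Let $\mathcal U=\{(\theta_j^2)_j:\theta\in\Theta\}$ and
$$H(s,u)=\sum_j\big(s_ju_j+V(s_j)\big).$$
On $\mathcal S\times\mathcal U$, the function $H$ is finite, convex and lower semicontinuous in $s$, and affine in $u$. Under these conditions Fan's minimax theorem [20] gives $\min_s\sup_uH=\sup_u\min_sH$.

For $u\in\mathcal U$, the coordinatewise minimizers in (15) form an element of $\mathcal S$, because $\sum_j u_j\le1$. There is therefore $s\in\mathcal S$ with $\sup_uH(s,u)\le2r_n$.

Put $\kappa_0=n$. For $j\ge1$, put $\kappa_j=0$ if $s_j\ge\frac12$, and $\kappa_j=\min\{n,1/s_j-1\}$ otherwise. The second case occurs at most $2n$ times, since $V(\frac12)\ge\frac1{2n}$. For $j\ge1$,
$$\frac1{1+\kappa_j}\le2s_j+\frac1n,\qquad\frac1n\,\frac{\kappa_j}{1+t\kappa_j}\le V(s_j).$$
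The index $j=0$ contributes at most $2/(nt)$ to the sums in (7). Corollary 3 now gives the bound $Cr_n$.

*Lower bound.* Fix $\theta\in\Theta$. For each $j$ with $\theta_j\ne0$, create an atom of mass
$$q_j=\tfrac12\min\{\theta_j^2,1/(nh_0^2)\},$$
and let $\Psi_j$ be its normalized indicator. Spread the remaining mass uniformly on an interval where $Y=1$. Let $\Psi_0$ be the normalized indicator of this interval, and fill the unused indices with cosines on it.

On atom $j$, set $h=h_j:=\min\{1,(2nq_j)^{-1/2}\}$, which is at least $h_0$. Draw the signs of $f^*$ on the atoms independently and uniformly. The coefficients of $f^*$ are $\pm\sqrt{q_j}$, so all these distributions belong to $\mathcal P$.

Two distributions that differ only at atom $j$ have Hellinger affinity at least $1-q_jh_j^2\ge1-\frac1{2n}$. For $n$ observations the affinity is at least $\frac12$. The two error probabilities of any test add up to at least half the squared affinity. Every estimator therefore misclassifies atom $j$ with average probability at least $\frac1{16}$.

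Since $q_jh_j=\varphi(\theta_j^2)/2$, its average excess error is at least $\frac1{32}\sum_j\varphi(\theta_j^2)$.

*Adaptivity.* Let $D$ be the largest integer with $\min\{c_D^2,1\}\ge D/n$. The vector whose first $D$ coordinates equal $n^{-1/2}$, and whose other coordinates vanish, lies in $\Theta$. Thus $r_n\ge D/n$.

For every $\theta\in\Theta$,
$$\sum_{j>D}\theta_j^2\le\min\{c_{D+1}^2,1\}<(D+1)/n .$$
Apply (6) with dimension $D+1$. □

## C Proof of Theorem 5.

### C.1 The distribution and the kernel.

Put $\epsilon=10^{-3}$, $\delta=n^{-\beta}$ and $s=\alpha-\frac12$. Let $J=\lceil7n\delta\rceil$ in cases (i) and (ii), and $J=\lfloor7n/8\rfloor$ in case (iii). Put $m=J/(7n)$. For large $n$ we have $\delta\le m\le\frac18$, and $n\delta\to\infty$.

The input space is the disjoint union of the following parts:

- a set $A$ of mass $\frac14$ on which $\eta=\frac23$, made of $J$ *light* atoms of mass $\frac1{7n}$ and one heavy atom $a_0$;
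- an atom $b$ of mass $\frac14$, where $Y=1$;
- an atom $c$ of mass $\epsilon\delta$, where $Y=-1$;
- a copy $A'$ of $A$;
- an interval carrying the remaining mass uniformly, where $Y=1$.

Thus $f^*=1$ except at $c$.

Let $\mathcal G=A\cup\{b,c\}$. For a function $f$, write $f_b$ and $f_c$ for its values at $b$ and $c$, and $f_A$ for its mean on $A$. Define
$$\nu=4\,\mathbf 1_A-4(1+\delta)\mathbf 1_b+\epsilon^{-1}\mathbf 1_c .$$
Then $8\le\|\nu\|^2\le9$ for large $n$, and
$$-\langle f,\nu\rangle=f_b-f_A+\delta(f_b-f_c).\tag{16}$$

The functions on $\mathcal G$ split orthogonally into the constants and three spaces:

- $V_3$, spanned by $\nu$;
- $V_2$, the $J$-dimensional space of functions supported on $A$ with mean zero;
- $V_1$, the remaining line.

Let $V_2'$ be the analogue of $V_2$ on $A'$.

We arrange the eigenfunctions in blocks $l=0,1,\dots$. Block $l$ has $2^l$ elements, all with eigenvalue $2^{-2\gamma l}$, so (a) holds. Choose three block indices:

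- $l_1$ satisfies $2^{l_1}\asymp\delta^{-1/(2\alpha)}$.
- $l_2$ is the least integer with $2^{l_2}\ge2J$.
- $l_3=l_2$ in cases (i) and (iii). In case (ii), $l_3$ is the least integer with $2^{2\gamma(l_3-l_2)}\ge1/\delta$.

The value of $\beta$ gives $2^{l_3}\asymp\delta^{-1/s}$ in all three cases. Since $s<\gamma$, we also have $J\gtrsim\delta^{-1/s+1/(2\gamma)}\ge\delta^{-1/(2s)}$. Hence $1<l_1<l_2-1$ for large $n$.

Put the normalized indicators of the interval, of $\mathcal G$ and of $A'$ in blocks 0 and 1. Put orthonormal bases of $V_1,V_2',V_2,V_3$ in blocks $l_1,\ l_2-1,\ l_2,\ l_3$ respectively. Fill all other positions with cosines on the interval. Finally, rotate the basis of block $l_3$ so that $f^*$ has equal coefficients on it. The resulting kernel is continuous, because $\gamma>\frac12$.

We check (b). The coefficient of $f^*$ on $V_1$ is at most $\|f^*-1\|=2\sqrt{\epsilon\delta}=O(2^{-\alpha l_1})$ in absolute value. By (16), the projection of $f^*$ on $V_3$ has norm at most $\delta$. Each coefficient in block $l_3$ is therefore at most $\delta2^{-l_3/2}=O(2^{-\alpha l_3})$. All other coefficients beyond block 1 vanish.

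The diagonal of the kernel is $O(1+2^{-2\gamma l_1}/\delta+nJ^{-2\gamma})$. Suppose $\alpha\le\gamma$. The second term is then bounded. So is the third, because $n\lesssim J/\delta$ and $J^{2\gamma-1}\ge J^{2s}\gtrsim1/\delta$.

### C.2 A good event.

Call a light atom *misleading* if it contains exactly one observation and its label is $-1$. With probability tending to one:

- the numbers of observations at $b$ and at $c$, and of each label at $a_0$, are within a factor $1\pm\epsilon$ of their means;
- the light atoms of $A$ carry at most $mn$ positive labels in total;
- each of $A$ and $A'$ has at least $mn/4$ misleading atoms.

The first two statements are binomial concentration. For the third, the mean number of misleading atoms is $\frac{mn}3(1-\frac1{7n})^{n-1}\ge\frac27mn$. The variance is at most $4mn$ by the Efron–Stein inequality, and $mn\to\infty$.

The rest of the proof is deterministic on this event.

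### C.3 The optimality conditions.

Let $f$ minimize (10), and rescale the criterion so that $\ell'(0)=-1$.

Suppose first that we are in case (i) and that all of block $l_2-1$ is retained. Then $f$ is unconstrained and unpenalized on $A'$. Since $\ell'(0)<0$, it is negative at every misleading atom there. This gives $\mathcal E(\operatorname{sign}f)\ge m/84\ge\epsilon\delta$.

In all other situations the penalty acts on each $V_j$ through a single weight $\varrho_j$, and
$$\varrho_1\le\varrho_2\le\min\{1,9m\}\,\varrho_3 .\tag{17}$$
Indeed, $\varrho_2=\varrho_3=\infty$ in case (i). In case (ii), $\varrho_2\le\delta\varrho_3$. In case (iii), $\varrho_2=\varrho_3$ and $9m\ge1$.

Assume for contradiction that $\mathcal E(\operatorname{sign}f)<\epsilon\delta$. Then $b$ and $c$ are classified correctly, so $f_b\ge0\ge f_c$ and $f_b>f_c$. In particular $f$ is not constant on $\mathcal G$, which forces $\varrho_1<\infty$. Each misclassified light atom costs $\frac1{21n}$, so $f\ge0$ on at least $mn/5$ misleading atoms of $A$.

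By first-order optimality, there are weights $w_i\in-\partial\ell(Y_if(X_i))$ for which the function
$$\mu(x)=\frac1{nQ(\{x\})}\sum_{i:X_i=x}w_iY_i,\qquad x\in\mathcal G,$$
has the following property. If $\varrho_j<\infty$, then $\mu-\varrho_jf$ is orthogonal to $V_j$. If $\varrho_j=\infty$, then $f$ is orthogonal to $V_j$. An unpenalized constant does not affect these conditions.

The weights $w_i$ are nonnegative. They are at most 1 when $Y_if(X_i)\ge0$, and at least 1 when $Y_if(X_i)\le0$. A strictly larger value of $Y_if(X_i)$ never has a larger weight.

Since $\mu-\varrho_1f$ is orthogonal to $V_1$, it is the sum of a constant, an element of $V_2$, and $-\vartheta\nu$ for some real $\vartheta$. Therefore
$$\mu_b-\mu_c=\varrho_1(f_b-f_c)+\vartheta(\epsilon^{-1}+4+4\delta),\tag{18}$$
$$\mu_b-\mu_A=\varrho_1(f_b-f_A)+\vartheta(8+4\delta).\tag{19}$$
If $\varrho_2<\infty$, we also have
$$\mu(a)-\mu_A=\varrho_2(f(a)-f_A)\qquad\text{for }a\in A.\tag{20}$$
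The left-hand side of (18) is at most $2(1+\epsilon)\le3$. Hence $\vartheta\le3\epsilon$.

**Claim.** *Put $\Delta=54\epsilon\min\{1,9m\}$. Then $\mu_b-\mu_A\le54\epsilon$, and every $a\in A$ with $\mu(a)>\mu_A+\Delta$ satisfies $f(a)>f_b$.*

*Proof of the claim.* Suppose that $f_A>f_b$. The first assertion follows from (19). The second follows from (20) if $\varrho_2<\infty$. If $\varrho_2=\infty$, it holds because $f$ is constant on $A$.

Suppose now that $f_A\le f_b$. By (16), $\langle f,\nu\rangle<0$, so all three $\varrho_j$ are finite. The condition on $V_3$ gives
$$\vartheta\|\nu\|^2=-(\varrho_3-\varrho_1)\langle f,\nu\rangle\ge(\varrho_3-\varrho_1)(f_b-f_A)\ge0.\tag{21}$$
Then (18) implies $\varrho_1f_b\le3$.

Take a misleading atom $a\in A$ with $f(a)\ge0$. It satisfies $\mu(a)\le-7$. By (19) and (20),
$$7\le\mu_b-\mu(a)\le3+27\epsilon+(\varrho_2-\varrho_1)f_A .$$
Hence $(\varrho_2-\varrho_1)f_A\ge3\ge\varrho_1f_A$. It follows that $f_A>0$, $\varrho_2>0$, and $\varrho_3\ge\varrho_2\ge2\varrho_1$.

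Now (21) yields $\varrho_3(f_b-f_A)\le54\epsilon$ and $\varrho_1(f_b-f_A)\le27\epsilon$. The first assertion follows from (19). By (17), $\varrho_2(f_b-f_A)\le\Delta$, and the second assertion follows from (20). □

### C.4 End of the proof.

Let $\bar w\in[0,1]$ be the average weight of the observations at $b$, and put $\mu^+=\mu_A+55\epsilon$. Since $\mu_b\ge\bar w-\epsilon$, the claim gives $\mu^+\ge\bar w\geq 0$. At an atom where $f>f_b$, positive labels have weight at most $\bar w$ and negative labels have weight at least 1.

*The heavy atom.* If $\mu(a_0)>\mu_A+\Delta$, the claim gives $f(a_0)>f_b$. Then
$$\mu(a_0)\le\tfrac23(1+\epsilon)\bar w-\tfrac13(1-\epsilon)<\mu_A,$$
which is impossible. Hence $\mu(a_0)\le\mu_A+\Delta$.

*The light atoms.* A light atom with $n_+$ positive labels satisfies $\mu(a)\le7n_+\mu^+$. This is clear when $n_+=0$. When $n_+\ge1$, either $\mu(a)\le\mu_A+\Delta\le\mu^+$, or the claim gives $\mu(a)\le7n_+\bar w$. In addition, at least $mn/5$ light atoms have $n_+=0$ and $\mu(a)\le-7$. The integral of $\mu$ over the light atoms is thus at most $m\mu^+-m/5$.

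Adding the two contributions gives
$$0=\int_A(\mu-\mu_A)\,dQ\le\frac\Delta4+55\epsilon m-\frac m5\le\Big(177\epsilon-\frac15\Big)m<0 .$$
This contradiction proves that $\mathcal E(\operatorname{sign}f)\ge\epsilon\delta$. □
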